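\documentclass[technote, 9pt, twoside]{IEEEtran}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amsfonts}
\usepackage{amsthm}

\newcommand{\hinf}{\mathcal{H}_{\infty}}
\newcommand{\re}{\operatorname{Re}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Scaling in platoons with two neighbors per vehicle and an arbitrary number of integrators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study constant-spacing platoons of identical, exactly known linear vehicles that do not communicate and measure only their positions relative to nearby vehicles. The controllers are dynamic and may differ from vehicle to vehicle, but their orders, coefficients and sensing ranges are bounded independently of the platoon length. We call a platoon scalable if its closed-loop poles stay uniformly inside the left half-plane, the H-infinity norms from the leader's position to all the followers stay bounded, and the norms from disturbances grow at most polynomially. We prove that a strictly proper vehicle with at least one integrator admits a scalable platoon if and only if it has no pole in the open right half-plane. Whatever the number of integrators, it is then enough that each vehicle measures two of its three nearest predecessors, and the norms from the leader can be kept arbitrarily close to one. With two or more integrators a single neighbor is not enough, and identical controllers need at least as many neighbors as there are integrators. If, in addition, no pole on the imaginary axis is more than double, we also construct a scalable nearest-neighbor bidirectional platoon, with controllers tuned to its length.
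\end{abstract}

\begin{IEEEkeywords}
Vehicular platoon, string stability, stability margin, heterogeneous control, scaling.
\end{IEEEkeywords}

\section{Introduction}
A vehicle in a platoon has to hold a prescribed distance to the vehicles around it. Without a communication link, it must do so using relative measurements of a few neighbors. It needs two integrators in the open loop to follow a leader moving at a constant velocity, and three to follow a constant acceleration. The same integrators make long platoons hard to control. Already with two of them, identical vehicles that watch only their predecessors amplify the leader's motion exponentially along the string \cite{Seiler2004}.

Symmetric bidirectional coupling avoids the exponential growth for double integrators, but its stability margin tends to zero with the number of vehicles. Mistuning of the gains slows this decay \cite{Barooah2009}, and a fixed asymmetry stops it \cite{Hao2012}. The fixed asymmetry, however, brings the exponential growth back \cite{Tangerman2012}. Herman, Martinec, Hur\'ak and \v{S}ebek \cite{Herman2015, Herman2014} showed that no choice of a dynamic controller helps as long as the front and rear couplings are proportional. Two integrators and a uniform lower bound on the nonzero Laplacian eigenvalues force exponential scaling of the $\hinf$ norm. In their work the number of integrators decides whether a uniform margin and good scaling can coexist, and the general non-proportional case is left open.

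Later results point the same way. Symmetric position coupling is necessary for a local form of string stability under identical nearest-neighbor controllers \cite{Martinec2016}. Combined with asymmetric velocity coupling, it gives double integrators a linear scaling of the energy bound, but the damping estimate still vanishes with the length \cite{Herman2017}. With three or more integrators, standard consensus laws with fixed gains lose stability in large, poorly connected networks \cite{Yadlapalli2006, Tegling2023}. Non-identical controllers were proposed in \cite{Khatir2004}, with gains that grow along the string. General lower bounds are given in \cite{Middleton2010} under a requirement on the settling response, and in \cite{Farnam2018} for identical controllers and distributed disturbances.

The strongest positive result known to us is the \emph{serial consensus} of Hansson and Tegling \cite{Hansson2023, Hansson2025}. It turns a network of $n$th-order integrators into a cascade of $n$ first-order consensus systems. On a directed string this gives a uniform margin without exponential growth. The price is that each vehicle needs measurements of $n$ predecessors, or a corresponding exchange of messages. It thus appears that every integrator has to be paid for by one more neighbor.

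In this paper we show that it does not. We allow the controller to depend on the position of the vehicle in the platoon, while its order and coefficients remain uniformly bounded. We ask for a uniform stability margin, bounded $\hinf$ norms from the leader and polynomially bounded norms from disturbances, all at once.

For every strictly proper vehicle without poles in the open right half-plane, these requirements are met when each vehicle measures two of its three nearest predecessors. The norms from the leader can even be kept below $1+\varepsilon$ (Sec.~\ref{sec:ahead}). If, moreover, the poles on the imaginary axis are at most double, the three requirements can also be met in the nearest-neighbor bidirectional architecture of \cite{Herman2014}, with non-proportional controllers that depend on the platoon length (Sec.~\ref{sec:bidir}). The converse statements are in Sec.~\ref{sec:exp}.

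The novelty lies in the two designs; the converse statements are variations on known arguments. Together they determine which vehicle models admit a scalable platoon and how many neighbors are needed. That number is never larger than two, \emph{however many integrators} the vehicle has.

\section{Vehicle and platoon modelling}
The platoon consists of an independent leader with index $0$ and of $N$ followers indexed $i=1,\ldots,N$. The desired offsets are subtracted from the positions $y_i$. Each follower obeys
\begin{equation}
y_i=G(s)(u_i+d_i),\qquad G(s)=\frac{b(s)}{a(s)},
\end{equation}
where $u_i$ is the control input and $d_i$ is a disturbance. Throughout, $a$ and $b$ are coprime real polynomials, $a$ is monic, $\deg b<\deg a$ and $a(0)=0$. Any integral action required of the controller is included in $G$. The vehicle need not be minimum-phase.

\begin{definition}[Multiplicity]
We denote by $\mu\geq1$ the largest multiplicity of a pole of $G$ on the imaginary axis.
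\end{definition}
Usually the origin is the only such pole, and then $\mu$ is the number of integrators. Below, $c$ and $K$ are positive constants that may change from line to line. They never depend on $N$, on the vehicle indices or on the frequency.

\subsection{Controllers}
Vehicle $i$ measures its position relative to the vehicles in a set $\mathcal N_i\subset\{0,\ldots,N\}\setminus\{i\}$, its \emph{neighbors}. It applies
\begin{equation}
p_i(s)u_i=\sum_{j\in\mathcal N_i}q_{ij}(s)(y_j-y_i).
\end{equation}
Here $p_i$ and $q_{ij}$ are real polynomials, $p_i$ is monic and $\deg(bq_{ij})<\deg(ap_i)$. We put $q_{ij}=0$ for $j\notin\mathcal N_i$. By a \emph{platoon} we mean a choice of such controllers for every $N$.

\begin{definition}[Admissible platoon]
A platoon is admissible if the degrees and coefficients of all $p_i,q_{ij}$ are bounded independently of $i$, $j$ and $N$, and there is a fixed range $\rho$ with $|i-j|\leq\rho$ for all $j\in\mathcal N_i$.
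\end{definition}

\subsection{Transfer functions}
Let $P(s)$ be the $N\times N$ matrix with $P_{ii}=ap_i+b\sum_{j\in\mathcal N_i}q_{ij}$ and $P_{ij}=-bq_{ij}$ for $j\neq i$. The closed loop is
\begin{equation}
\sum_{j=1}^N P_{ij}y_j=bq_{i0}y_0+bp_id_i,\qquad i=1,\ldots,N.
\label{eq:loop}
\end{equation}
Its poles are all the roots of $\det P$, including those that cancel in transfer functions. The platoon is \emph{stable} if they lie in the open left half-plane for every $N$. Following \cite{Herman2014}, we write $T_{CO}(s)$ for the transfer function from an input at vehicle $C$ to the position $y_O$, $O\geq1$. The input is $d_C$ for $C\geq1$, and the leader's position $y_0$ for $C=0$.

\begin{definition}[Scalable platoon]
\label{def:scal}
An admissible platoon is scalable if there are $\delta,K>0$ such that for all $N$ and all $1\leq C,O\leq N$
\begin{itemize}
\item[a)] every closed-loop pole satisfies $\re s\leq-\delta$,
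\item[b)] $\|T_{0O}\|_\infty\leq K$,
\item[c)] $\|T_{CO}\|_\infty\leq KN^K$.
\end{itemize}
\end{definition}
Property a) is the uniform stability margin, and b) is string stability with respect to the leader's motion. The next lemma shows how far b) and c) could be tightened. Its first part is a variant of the high-frequency argument in \cite{Middleton2010}.

\begin{lemma}
\label{lem:basic}
A stable admissible platoon has the following properties.
\begin{itemize}
\item[a)] For every $\sigma_0>0$ there is $c>0$ such that for $0\leq\re s\leq\sigma_0$
\begin{equation}
|T_{CO}(s)|\leq2\max(1,\|T_{CO}\|_\infty)\,e^{-c|C-O|\re s}.
\label{eq:decay}
\end{equation}
\item[b)] $\sum_{C=1}^NT_{CO}=G\,(1-T_{0O})$.
\item[c)] If $\mu\geq2$, then $\|T_{0O}\|_\infty>1$ for every $O$.
\item[d)] If $\|T_{0N}\|_\infty$ is bounded, then $\max_{C\geq1}\|T_{CN}\|_\infty\geq cN^{\mu-1}$ for large $N$.
\end{itemize}
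\end{lemma}
\begin{proof}
a) By admissibility we can enlarge $\sigma_0$ so that $\sum_j|bq_{ij}|\leq|P_{ii}|/2$ and $|bp_i|\leq|P_{ii}|$ on the line $\re s=\sigma_0$. On this line the response to a unit input at $C$ satisfies $\max_i|y_i|\leq2$, and $|y_i|\leq\frac12\max_{|j-i|\leq\rho}|y_j|$ for $i\neq C$. Hence $|T_{CO}|\leq2^{1-|C-O|/\rho}$ there. Hadamard's three-lines theorem gives (\ref{eq:decay}).

b) The choice $y_0=\dots=y_N=1$, $d_i=1/G$ solves (\ref{eq:loop}).

c) Let $\jmath\omega_0$ be a pole of $G$ of multiplicity $\mu$. By b), the nonconstant function $1-T_{0O}$ has a zero of order at least two there. So $|T_{0O}|>1$ at some nearby points of the right half-plane.

d) Take $s=\jmath\omega_0+K/N$ with $K$ large. Then $|T_{0N}(s)|\leq1/2$ by a), while $|G(s)|\geq cN^\mu$. Now use b).
\end{proof}

\section{Filters used in the designs}
In this section $G$ has no pole in the open right half-plane. Let $a_0$ be the monic polynomial whose roots are the imaginary-axis poles of $G$, each taken once. For $\tau>0$ define
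\begin{equation}
w=\frac{a_0'}{a_0'+\tau a_0},\qquad t=1-w.
\end{equation}
In the usual case $a_0=s$, this is the lag $w=1/(1+\tau s)$. We write $f\equiv g$ if $f-g$ vanishes to order at least $\mu$ at every root of $a_0$. For polynomials in $t$ this is congruence modulo $t^\mu$.

Each vehicle will pass its signals through a fixed filter $F\equiv1$. In general this filter has a peak above one. A sufficiently slow lag $w$ outweighs any fixed number of such peaks.

\begin{lemma}
\label{lem:F}
There is a real $F=bx/(s+1)^n$, with $x$ a polynomial, such that $F/G$ is strictly proper, $F\equiv1$, and the following holds with $\varphi=\max(1,|F|)$.
\begin{itemize}
\item[a)] The polynomial $a_0'+\tau a_0$ is Hurwitz. On the imaginary axis $|w-\frac12|=\frac12$, hence $|w|\leq1$, $|t|\leq1$ and $|1+w|\geq1$.
\item[b)] For every $M\geq1$ there is $\tau$ such that on the imaginary axis
\begin{equation}
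\varphi^M|w|\leq1.
\label{eq:damp}
\end{equation}
\end{itemize}
\end{lemma}
\begin{proof}
Let $n=\deg(aa_0^{\mu+1})$. Since $b$ and $a_0$ are coprime, there is $x$ with $\deg x<\deg a_0^{\mu+1}$ such that $a_0^{\mu+1}$ divides $(s+1)^n-bx$. This defines $F$.

The function $a_0'/a_0$ is a sum of terms $1/(s-\jmath\omega_k)$. Apart from its poles, it has a nonnegative real part in the closed right half-plane and is imaginary on the axis. At the roots of $a_0$ we have $a_0'\neq0$. This gives a), and also $|w|^{-2}=1+\tau^2|a_0/a_0'|^2$ on the axis. Both $1-F$ and $(1-F)(a_0'/a_0)^2$ are bounded on the axis. Therefore $\varphi^{2M}\leq(1+|1-F|)^{2M}\leq1+K|a_0/a_0'|^2$, and $\tau^2\geq K$ gives b).
\end{proof}

The next lemma lets us prescribe the closed-loop equations and recover the controllers afterwards. Here $\delta_{ij}$ is the Kronecker symbol.

\begin{lemma}
\label{lem:real}
For each $N$ let $A_{ij}=\delta_{ij}+F\pi_{ij}(F,w)$, $1\leq i\leq N$, $0\leq j\leq N$. Here the $\pi_{ij}$ are real polynomials with uniformly bounded degrees and coefficients, and $\pi_{ij}=0$ for $|i-j|>\rho$. Suppose that $A=[A_{ij}]_{i,j\geq1}$ has determinant one and that
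\begin{equation}
S_i=\sum_{j=0}^NA_{ij}\equiv0\qquad\text{for all }i.
\label{eq:rowsum}
\end{equation}
Then there is an admissible platoon with strictly proper controllers and neighbors $\mathcal N_i=\{j\neq i:A_{ij}\neq0\}$ whose closed loop is
\begin{equation}
\sum_{j=0}^NA_{ij}y_j=S_iG\,d_i.
\label{eq:Aloop}
\end{equation}
All its poles are roots of one fixed Hurwitz polynomial, and $\|S_iG\|_\infty\leq K$.
\end{lemma}
\begin{proof}
Let $D$ bound the degrees of the $\pi_{ij}$. Let $a_{\mathrm s}$ be the monic factor of $a$ that contains its roots in the open left half-plane. Put $\Lambda=a_{\mathrm s}[(s+1)^n(a_0+a_0'/\tau)]^{D+1}$ and
\begin{equation}
p_i=\Lambda S_i/a,\qquad q_{ij}=-\Lambda A_{ij}/b\quad(j\neq i).
\end{equation}
The $q_{ij}$ are polynomials because $A_{ij}$ contains the factor $F$. The $p_i$ are polynomials by (\ref{eq:rowsum}), and they are monic since $S_i(\infty)=1$. Their coefficients are fixed affine functions of the coefficients of the $\pi_{ij}$, so they are bounded. The ratio $q_{ij}/p_i=-A_{ij}/(GS_i)$ is strictly proper. Substitution into (\ref{eq:loop}) gives $P=\Lambda A$ and (\ref{eq:Aloop}). Hence $\det P=\Lambda^N$. Finally, $S_iG=bp_i/\Lambda$ has a bounded norm.
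\end{proof}

We also need a low-pass filter whose bandwidth shrinks along the platoon. No vehicle of bounded order can hold it, so we split it into second-order sections. The order of the sections matters, because every partial product will appear as a signal.

\begin{lemma}
\label{lem:filter}
For every integer $\nu\geq1$ there are angles $\theta_1,\theta_2,\ldots$ in $(0,\pi)$ such that the polynomials
\begin{equation}
e_k(w)=\frac{w^2-2w\cos\theta_k+1}{2-2\cos\theta_k},\qquad Q_k=e_1\cdots e_k,
\end{equation}
with $Q_0=1$, have the following properties.
\begin{itemize}
\item[a)] For $|w|\leq1$ and $0\leq j<k$, $|Q_k|\leq1$ and $|Q_k/Q_j|\leq4k^4$.
\item[b)] For $|w-\frac12|=\frac12$, $|Q_k|\leq K(1+k|t|)^{-\nu}$, where $K$ depends only on $\nu$.
\item[c)] Let $h_k$ be the least positive integer with $2^{h_k}(2-2\cos\theta_k)\geq1$. Then $h_k\leq1+2\log_2k$ and $h_1+\dots+h_k\leq8k$.
\end{itemize}
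\end{lemma}
The proof is in Appendix~\ref{app:filter}. The ordering is of the type that Lebedev and Finogenov introduced to stabilize the Chebyshev iteration \cite{Lebedev1971}; see also \cite{Agarwal2021}.

\section{Scaling of $\hinf$ norms}
We first list the situations in which scalability is impossible. Then we give the two designs.

\subsection{Exponential growth}
\label{sec:exp}
We say that the controllers are \emph{identical} if all of them come from a finite set independent of $N$ and, except for a fixed number of vehicles at each end, $p_i=p$ and $q_{ij}=q_{j-i}$ for fixed polynomials $p,q_l$.

\begin{theorem}
\label{thm:exp}
In a stable admissible platoon, $\max_{C,O}\|T_{CO}\|_\infty\geq e^{cN}$ for all large $N$ in each of the following cases.
\begin{itemize}
\item[a)] $G$ has a pole in the open right half-plane.
\item[b)] $\mu\geq2$, each vehicle has at most one neighbor, and the stability margin is uniform.
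\item[c)] The controllers are identical, and the common controller uses fewer than $\mu$ neighbors.
\end{itemize}
\end{theorem}
The proof is in Appendix~\ref{app:exp}. Related limitations appear in \cite{Pates2018} for a), in \cite{Seiler2004, Middleton2010} for b), and in \cite{Yadlapalli2006, Tegling2023} for c). By c), the count of one neighbor per integrator in serial consensus cannot be reduced with identical controllers.

\subsection{Design of a look-ahead controller}
\label{sec:ahead}
Once the controller may depend on the vehicle's index, this count no longer applies. The next theorem is our main result. It is proved in Appendix~\ref{app:ahead}.

\begin{theorem}
\label{thm:ahead}
Let $G$ have no pole in the open right half-plane, let $\mu$ be arbitrary and let $\varepsilon>0$. Then there is a scalable platoon in which vehicle $i$ measures at most two of the vehicles $i-1$, $i-2$, $i-3$, and
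\begin{equation}
\|T_{0O}\|_\infty\leq1+\varepsilon\qquad\text{for all }O\text{ and }N.
\end{equation}
The controllers are strictly proper and do not depend on $N$. All the closed-loop poles belong to one finite set.
\end{theorem}
By Lemma~\ref{lem:basic}~c), $\varepsilon=0$ is impossible when $\mu\geq2$. Vehicles can join or leave at the tail without any retuning.

The idea is as follows. The positions of three consecutive vehicles are treated as three registers, and each new vehicle rewrites one of them. Computing with few registers is a classical theme in algebraic complexity \cite{BenOr1992}. Our registers carry two hidden signals, a slightly delayed and a strongly smoothed copy of the leader's motion. Neither copy tracks the leader to order $\mu$, so both can be damped at every frequency. The actual positions are combinations of the two that do track to order $\mu$.

The coefficients of these combinations grow polynomially along the platoon, so they are too large for one vehicle. But a polynomially large coefficient is a product of logarithmically many factors of two. We therefore update the hidden signals in blocks of logarithmic length, and damp them in proportion to the length of each block.

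\begin{corollary}
A scalable platoon exists if and only if $G$ has no pole in the open right half-plane. In that case the smallest number of neighbors per vehicle that allows scalability is $\min(\mu,2)$.
\end{corollary}
\begin{proof}
For $\mu=1$ apply Lemma~\ref{lem:real} to the equations $y_i-Fw\,y_{i-1}=0$, with $M=1$ in (\ref{eq:damp}). Then $\|Fw\|_\infty\leq1$ and the platoon is scalable. The rest follows from Theorems~\ref{thm:exp} and~\ref{thm:ahead}.
\end{proof}

\subsection{Design of a bidirectional controller}
\label{sec:bidir}
An onboard sensor may be unable to see past the adjacent vehicle. In the most common case of two integrators it does not have to.

\begin{theorem}
\label{thm:bidir}
Let $G$ have no pole in the open right half-plane and let $\mu\leq2$. Then there is a scalable platoon in which vehicle $i$ measures only the vehicles $i-1$ and $i+1$. The controllers are strictly proper and depend on $i$ and $N$. All the closed-loop poles belong to one finite set.
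\end{theorem}
The proof is in Appendix~\ref{app:bidir}. The vehicle models and the sensors here are of the kind considered in \cite{Herman2014}. Hence the conflict found there between a uniform margin and string stability comes from the class of controllers. Two integrators and nearest-neighbor sensing alone do not cause it.

In this design the closed loop factors into one wave running backwards from the leader and one returning to the front, where it is not reflected. This is akin to the wave absorption of \cite{Martinec2014} and to the use of one exceptional vehicle in \cite{Pates2024}. Unlike in \cite{Martinec2014}, the leader does not react and no follower receives a reference signal. The gains taper towards the tail, and the first follower supplies a lead factor with a time constant of order $N$. This factor alone would produce a peak growing with $N$. The filter of Lemma~\ref{lem:filter}, spread over the front half of the platoon, removes the peak.

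\begin{remark}
Both designs rely on exact cancellations, and we make no claim about robustness to model errors. The controller orders, the margin $\delta$ and the exponent in Definition~\ref{def:scal}~c) depend on $G$, and in Theorem~\ref{thm:ahead} also on $\varepsilon$. We have not optimized them. The individual controllers need not be open-loop stable.
\end{remark}

\section{Conclusion}
We characterized the strictly proper vehicle models with an integrator for which local relative feedback of bounded order and bounded coefficients can give a uniform stability margin, string stability with respect to the leader and polynomial disturbance scaling. For an exactly known model, the only obstruction is a pole in the open right half-plane. Identical controllers need at least one neighbor per integrator, whereas controllers that depend on the vehicle's index need at most two neighbors in total. If the poles on the imaginary axis are at most double, the two nearest neighbors suffice. We do not know whether they suffice for three or more integrators, or whether the exponent $\mu-1$ of Lemma~\ref{lem:basic}~d) can be attained with a range independent of $\mu$.

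\appendices
\section{}
\label{app:filter}
\begin{proof}[Proof of Lemma~\ref{lem:filter}]
In this proof $\|\cdot\|$ is the maximum modulus on $|w|\leq1$. For $n\geq0$ and $\theta\in(0,\pi)$ let
\[
E_{n,\theta}=\frac{w^{2^{n+1}}-2w^{2^n}\cos\theta+1}{2-2\cos\theta}.
\]
We have $\|E_{n,\theta}\|\leq1/\sin^2(\theta/2)\leq\pi^2/\theta^2$. For $\theta\geq\pi/2$ the coefficients are nonnegative, so $\|E_{n,\theta}\|=1$. Moreover,
\[
E_{n,\theta}=E_{n-1,\pi-\theta/2}\,E_{n-1,\theta/2}.
\]
Define ordered lists of quadratic factors as follows. The list $\mathcal L(0,\theta)$ consists of $E_{0,\theta}$. The list $\mathcal L(n,\theta)$ is $\mathcal L(n-1,\pi-\theta/2)$ followed by $\mathcal L(n-1,\theta/2)$. It has $2^n$ members and its product is $E_{n,\theta}$.

The product of the first half has norm one. By induction, every proper initial segment of a list has a product of norm at most one.

We claim that every segment of $\mathcal L(n,\theta)$ has a product of norm at most $16^n\pi^2/\theta^2$. This holds for $n=0$. By induction, a segment inside the first half has norm at most $4\cdot16^{n-1}$, and one inside the second half at most $16^{n-1}\cdot4\pi^2/\theta^2$. Any other segment is a segment of the first half followed by an initial segment of the second half. Its norm is at most $4\cdot16^{n-1}\cdot4\pi^2/\theta^2$, which proves the claim.

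Let $e_1,e_2,\ldots$ consist of $\nu$ copies of $\mathcal L(0,\pi/2)$, then $\nu$ copies of $\mathcal L(1,\pi/2)$, and so on. If $e_k$ lies in a list of level $n$, then $2^n\leq k<\nu2^{n+1}$.

a) Complete lists and their initial segments have norm at most one. A segment ending at $e_k$ contains at most one other piece, and its norm is at most $4\cdot16^n\leq4k^4$.

b) The levels below $n$ contribute to $Q_k$ the $\nu$th power of
\[
\prod_{l=0}^{n-1}\frac{1+w^{2^{l+1}}}{2}=\frac{1-w^{2^{n+1}}}{2^n(1-w^2)}.
\]
Since $|1+w|\geq1$, this has modulus at most $\min(1,4\nu/(k|t|))$. The remaining factor of $Q_k$ has norm at most one.

c) The angles in $\mathcal L(n,\pi/2)$ are $(2l-1)\pi/2^{n+1}$, $l=1,\ldots,2^n$. For these $2-2\cos\theta\geq4\theta^2/\pi^2\geq(l/2^n)^2$, so $h\leq1+2\log_2(2^n/l)$. The sum over the list is at most $(1+2\log_2e)2^n\leq4\cdot2^n$. Hence $h_1+\dots+h_k\leq4(k+2^n)\leq8k$.
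\end{proof}

\section{}
\label{app:exp}
\begin{proof}[Proof of Theorem~\ref{thm:exp}]
a) At a pole $s_0$ of $G$ with $\re s_0>0$, Lemma~\ref{lem:basic}~b) gives $T_{0N}(s_0)=1$. Apply (\ref{eq:decay}).

In the other two cases let $\jmath\omega_0$ be a pole of multiplicity $\mu$.

b) Start at vehicle $N$ and pass repeatedly to the unique neighbor. The visited followers measure no other followers, so the determinant of their principal block of $P$ divides $\det P$. If the leader were never reached, this block would have zero row sums at $\jmath\omega_0$, contradicting stability. So the path reaches the leader and the block is triangular after reordering. Thus every $P_{ii}$ on the path has its roots in $\re s\leq-\delta$, and
\[
T_{0N}=\prod_{i\text{ on the path}}\left(1-\frac{ap_i}{P_{ii}}\right).
\]
The $P_{ii}$ are monic of bounded degree, so $|P_{ii}|\geq c$ in the closed right half-plane. At $s=\jmath\omega_0+\sigma$ with small $\sigma>0$ we therefore have $|ap_i/P_{ii}|\leq K\sigma^2$ and $|T_{0N}(s)|\geq e^{-2KN\sigma^2}$. By (\ref{eq:decay}), $2\|T_{0N}\|_\infty\geq e^{N(c\sigma-2K\sigma^2)}$. Fix $\sigma$ small enough.

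c) Consider
\[
\Phi(s,z)=ap+b\sum_lq_l(s)(1-z^l).
\]
The Laurent polynomial $\Phi(\jmath\omega_0,z)$ is not identically zero, since otherwise the interior rows of $P(\jmath\omega_0)$ would vanish. It has at most $\mu$ terms. By the Vandermonde determinant, its zero at $z=1$ has order less than $\mu$.

On the other hand, $\Phi(s,1)=ap$ has a zero of order $m\geq\mu$ at $\jmath\omega_0$. By the Weierstrass preparation and Puiseux theorems, $\Phi(\jmath\omega_0+x,e^{\jmath\theta})$ equals, near $(0,0)$, a nonvanishing factor times $\prod_{l=1}^m(x-x_l(\theta))$. Here the $x_l$ are Puiseux series vanishing at $\theta=0$. Setting $x=0$ shows that the orders of the $x_l$ add up to less than $m$. So some branch behaves as $\beta\theta^\alpha$ with $\beta\neq0$ and $0<\alpha<1$.

Continue this branch around the origin to the real values $\theta=|\theta|e^{\jmath\pi k}$, $k\in\mathbb Z$. Its leading term turns in steps of $\pi\alpha<\pi$, so for some $k$ it points into the open right half-plane. We obtain infinitely many $s_1$ with $\re s_1>0$ and $\Phi(s_1,z_1)=0$ for some $|z_1|=1$. Choose one at which neither $b$ nor any of the finitely many $p_i$ vanishes.

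At $s=s_1$ the sequence $y_i=z_1^i$ solves (\ref{eq:loop}) with bounded $d_i$ that vanish except at a fixed number of vehicles near the two ends. By (\ref{eq:decay}),
\[
1=|y_{\lfloor N/2\rfloor}|\leq Ke^{-cN}\max_{C,O}\|T_{CO}\|_\infty.\qedhere
\]
\end{proof}

\section{}
\label{app:ahead}
\begin{proof}[Proof of Theorem~\ref{thm:ahead}]
We first write a program for three registers $X,Y,Z$ and then turn it into a platoon. An \emph{instruction} replaces one register by $\alpha R_1+\beta R_2$, where $R_1,R_2$ are registers and $\alpha,\beta$ are real polynomials in $t$ with $\alpha+\beta\equiv1$. All our instructions will have uniformly bounded degrees and coefficients.

The program depends only on $\mu$ and on an integer $J\geq2$, and not on $F$ or $\tau$. Constants written $K_\mu$ depend only on $\mu$, while those in $O(\cdot)$ may also depend on $J$. All moduli are taken on the circle $|w-\frac12|=\frac12$. For a power series $f$ in $t$, let $[f]$ be its part of degree less than $\mu$. For a polynomial $f$, let $\|f\|_1$ be the sum of the moduli of its coefficients in $t$. This norm is submultiplicative and $|f|\leq\|f\|_1$.

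\emph{1) Hidden signals.} Take $\nu=\mu$ in Lemma~\ref{lem:filter} and put $\Pi_j=w^jQ_j$. For $k\geq1$ define
\[
g_k=[\Pi_{Jk}],\quad r_k=\left[\frac{1-w^k}{\Pi_{Jk}}\right],\quad\kappa_k=(Jk)^{-\mu}.
\]
The polynomial $\Pi_j$ has degree $3j$, equals one at $t=0$ and is bounded by one for $|w|\leq1$. By Bernstein's inequality its coefficient of $t^l$ has modulus at most $(3j)^l$. Consequently, that of $1/\Pi_j$ has modulus at most $(6j)^l$. The polynomial $1-w^k$ has no constant term, and its coefficient of $t^l$, $l\geq1$, has modulus at most $k^l\leq(Jk)^l/J$. Hence
\begin{equation}
\|\kappa_kg_k\|_1\leq\frac{K_\mu}{J},\qquad|r_k|\leq\frac{K_\mu}{J}(1+Jk|t|)^\mu.
\label{eq:small}
\end{equation}
At \emph{stage} $k$ we describe the registers $X,Y$ by the coordinates $\xi,\zeta$ given by
\begin{equation}
X=\xi+r_k\zeta,\qquad Y=X+\kappa_k(\zeta-g_kX).
\label{eq:gauge}
\end{equation}
The inverse map is $\zeta=g_kX+(Y-X)/\kappa_k$, $\xi=X-r_k\zeta$. Both maps are polynomial in $t$ and bounded by a polynomial in $k$.

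The \emph{nominal state} at stage $k$ is $(\xi,\zeta)=(w^k,\Pi_{Jk})$. It has $X\equiv Y\equiv1$. By (\ref{eq:small}) and Lemma~\ref{lem:filter}~b), it also satisfies
\begin{equation}
|X|\leq\left(1+\frac{K_\mu}{J}\right)|w|^k,\qquad|Y-X|\leq\frac{K_\mu}{J}|w|^k.
\label{eq:nominal}
\end{equation}

\emph{2) One block.} A block leads from stage $k$ to stage $k'=k+m$, where $m=\lceil\log_2(k+2)\rceil$. Note that $k'\leq3k$ and $k'\leq2^{m+1}$. We drop the index $k$ and mark quantities of stage $k'$ by a prime. For arbitrary register contents, the block has to perform
\begin{equation}
\xi'=w^m\xi,\qquad\zeta'=\lambda\zeta,\qquad\lambda=\Pi_{Jk'}/\Pi_{Jk}.
\label{eq:block}
\end{equation}
This map takes the nominal state to the nominal state. By Lemma~\ref{lem:filter}~a), the coefficients of $\lambda$ in $w$ have moduli at most $4(Jk')^4$. Its degree is $3Jm$, so $\|\lambda\|_1\leq2^{O(m)}$. The block has three steps.

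\emph{Step A: compute $X'$ in $Z$.} With $\beta=r'\lambda-w^mr$ we have $X'=w^mX+\beta\zeta$, that is,
\[
X'-X=\frac{\beta}{\kappa}(Y-X)+(w^m-1+\beta g)X.
\]
The last coefficient is divisible by $t^\mu$, because
\[
\beta g\equiv(1-w^{k'})-w^m(1-w^k)=1-w^m.
\]
We can therefore write
\[
X'-X=2^h\sum_{l=0}^Lt^l\bigl(\alpha_l(Y-X)+\sigma_lt^\mu X\bigr)
\]
with nonnegative integers $h,L=O(m)$ and real numbers satisfying $\sum_l(|\alpha_l|+|\sigma_l|)\leq1/J$. Execute $Z\leftarrow X$. Then for $l=L,\ldots,0$ execute
\begin{align*}
Z&\leftarrow X+\frac{t(Z-X)+\sigma_lt^\mu X}{1-\alpha_l},\\
Z&\leftarrow(1-\alpha_l)Z+\alpha_lY.
\end{align*}
The pair replaces $Z-X$ by $t(Z-X)+\alpha_l(Y-X)+\sigma_lt^\mu X$, which is Horner's rule. Finally execute $Z\leftarrow2Z-X$ a total of $h$ times. Now $Z=X'$.

During Horner's rule $|Z-X|\leq(2/J)(|Y-X|+|X|)$. During the doublings $Z$ is a convex combination of $X$ and $X'$.

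\emph{Step B: filter $\zeta$ inside $Y$.} For $j=1,\ldots,Jm$ let
\[
\lambda_j=\tfrac1{18}w(w^2-2w\cos\theta_{Jk+j}+1),
\]
so that $\|\lambda_j\|_1\leq1$. Put $\gamma_0=\kappa g$ and $\gamma_j=[\lambda_j\gamma_{j-1}]$. By (\ref{eq:small}), $\|\gamma_j\|_1\leq K_\mu/J$. For $j=1,\ldots,Jm$ execute
\[
Y\leftarrow X+\lambda_j(Y-X)+(\lambda_j\gamma_{j-1}-\gamma_j)X.
\]
After the $j$th instruction,
\begin{equation}
Y-X=\kappa\lambda_1\cdots\lambda_j\zeta-\gamma_jX.
\label{eq:invariant}
\end{equation}
There is a number $\chi>0$ with $\kappa'\lambda=\chi\kappa\lambda_1\cdots\lambda_{Jm}$. The leading coefficients show that $\chi\leq18^{Jm}\cdot4(Jk')^4\leq2^{O(m)}$. Also $\chi\gamma_{Jm}=[\kappa'\lambda g]=\kappa'g'$. Multiply $Y-X$ by $\chi$, using one multiplication by a number in $(0,1]$ followed by $O(m)$ doublings. Now
\begin{equation}
Y-X=\kappa'(\zeta'-g'X),
\label{eq:afterB}
\end{equation}
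and during the rescaling $|Y-X|$ never exceeded this final value.

\emph{Step C: change the base point.} Execute
\begin{align*}
X&\leftarrow Z+(1-\kappa'g')(X-Z),\\
Y&\leftarrow(Y+Z)/2,\qquad Y\leftarrow2Y-X,\qquad X\leftarrow Z.
\end{align*}
In terms of the old $X$, these instructions add $(1-\kappa'g')(X'-X)$ to $Y$. By (\ref{eq:afterB}), the registers now hold $X'$ and $X'+\kappa'(\zeta'-g'X')=Y'$.

The block thus realizes (\ref{eq:block}), whatever the initial content of $Z$. It has between $m$ and $Bm$ instructions, where $B\geq1$ depends only on $J$ and $\mu$. Suppose that it starts in the nominal state. Use (\ref{eq:nominal}) at stages $k$ and $k'$, the bounds in Step A, (\ref{eq:invariant}), (\ref{eq:afterB}) and (\ref{eq:small}). They show that every value written in the block has modulus at most
\begin{equation}
(1+K_\mu/J)\,|w|^k.
\label{eq:inside}
\end{equation}
Fix $J$ so that $K_\mu/J\leq\varepsilon$ here. Then fix $\tau$ so that (\ref{eq:damp}) holds with $M=9B$.

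\emph{3) The platoon.} Vehicle $i$ writes a value $\tilde y_i$ into register $X$, $Y$ or $Z$ according to whether $i$ is $1$, $2$ or $0$ modulo $3$. Let $\tilde y_0=y_0$. Vehicles $1,2,3$ measure only the leader. They write $y_0$ times the nominal values of $X,Y,X$ at stage $1$, which are fixed polynomials congruent to one.

After that the blocks follow one another, and each instruction occupies three consecutive vehicles. The vehicle that belongs to the target register executes it, and the other two copy $\tilde y_i=\tilde y_{i-3}$. In all cases
\[
\tilde y_i=\sum_j\alpha_{ij}(t)\tilde y_j,\qquad\sum_j\alpha_{ij}\equiv1,
\]
with at most two indices $j\in\{i-1,i-2,i-3\}$.

Put $A_{ii}=1$ and $A_{ij}=-F^{i-j}\alpha_{ij}$. The matrix $A$ is unit lower triangular, and (\ref{eq:rowsum}) holds because $F\equiv1$. Lemma~\ref{lem:real} yields an admissible platoon with poles in a fixed finite set of the open left half-plane. Its controllers do not depend on $N$.

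\emph{4) Norms from the leader.} We have $T_{0O}=F^O\tilde y_O$, where $\tilde y_O$ comes from the nominal run with $y_0=1$. If $O$ lies in the block that starts at stage $k$, then $O\leq3+3B(k'-1)\leq9Bk$. By (\ref{eq:inside}) and (\ref{eq:damp}),
\[
|T_{0O}|\leq(1+\varepsilon)\bigl(\varphi^{9B}|w|\bigr)^k\leq1+\varepsilon
\]
on the imaginary axis. For $O\leq3$ the same holds with $k=1$.

\emph{5) Norms from disturbances.} For $O<C$ we have $T_{CO}=0$. For $O\geq C\geq1$ we have $T_{CO}=S_CG\,F^{O-C}\tilde y_O$, where now $\tilde y_C=1$ and $\tilde y_j=0$ for $j<C$.

The vehicles from $C$ to $O$ form a run of complete blocks and at most two remaining pieces. Since a block has at least $m$ instructions, all the stages involved are at most $3N$. The remaining pieces therefore contain $O(\log(N+1))$ vehicles. Each of them multiplies the largest register modulus by at most a constant, also when its factor $F$ is included. These pieces thus contribute at most $KN^K$.

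Suppose that the complete blocks lead from stage $k_1$ to stage $k_2$. In the coordinates (\ref{eq:gauge}) they act as
\[
\operatorname{diag}\bigl(w^{k_2-k_1},\ \Pi_{Jk_2}/\Pi_{Jk_1}\bigr).
\]
The change of coordinates is needed only at the two ends. By Lemma~\ref{lem:filter}~a), the gain of these blocks is at most $KN^K|w|^{k_2-k_1}$. They contain at most $3B(k_2-k_1)$ vehicles, whose factors $F$ are absorbed by (\ref{eq:damp}). Hence $\|T_{CO}\|_\infty\leq KN^K$.
\end{proof}

\section{}
\label{app:bidir}
\begin{proof}[Proof of Theorem~\ref{thm:bidir}]
Take $M=3$ in (\ref{eq:damp}) and $\nu=2$ in Lemma~\ref{lem:filter}. All moduli are taken on the imaginary axis.

\emph{1) Construction.} Let $k_*=\lfloor N/48\rfloor$. Divide the first followers into consecutive groups $k=1,\ldots,k_*$, where group $k$ has $2h_k+1$ vehicles. To these vehicles assign, in order, the polynomials
\[
\lambda_i:\quad2^{-h_k}we_k(w),\ \underbrace{2w,\ldots,2w}_{h_k},\ \underbrace{w,\ldots,w}_{h_k}.
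\]
By Lemma~\ref{lem:filter}~c), a vehicle in group $k$ has index $i\leq24k$. So the groups occupy $H\leq N/2$ vehicles. For $i>H$ put $\lambda_i=w$. All the $\lambda_i$ have bounded coefficients.

Let $\gamma_i$ be the value of $\lambda_1\cdots\lambda_i$ at $w=1$. Then $0<\gamma_i\leq1$, with $\gamma_i=1$ whenever $\lambda_i=w$. Moreover,
\begin{equation}
\lambda_1\cdots\lambda_i=\gamma_iw^iQ_k,
\label{eq:prefix}
\end{equation}
where $k$ is the group of $i$, and $k=k_*$ for $i>H$.

Put $n_i=1+(N-i)+(k_*-k)$ with the same $k$, and $n_0=1+N+k_*\leq2N$. Then $n_N=1$ and $1\leq n_{i-1}/n_i\leq3$. Define $v_0=0$ and
\begin{align*}
\ell_1&=F\lambda_1\frac{1+(n_0-1)t}{n_1},\qquad\ell_i=F\lambda_i\frac{n_{i-1}}{n_i}\quad(i\geq2),\\
v_i&=F\left(1-\gamma_i+\gamma_i\frac{n_i-1}{n_i}\,w\right)\quad(i\geq1).
\end{align*}
Note that $v_N=0$. Let the left-hand side of (\ref{eq:Aloop}) be
\begin{equation}
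(y_i-v_iy_{i+1})-\ell_i(y_{i-1}-v_{i-1}y_i).
\label{eq:LU}
\end{equation}
Then $A$ is the product of a unit lower and a unit upper bidiagonal matrix, so $\det A=1$.

It remains to check (\ref{eq:rowsum}). Put $f_0=1$ and
\begin{equation}
f_i=\ell_1\cdots\ell_i=F^i\,\frac{1+(n_0-1)t}{n_i}\,\gamma_iw^iQ_k.
\label{eq:f}
\end{equation}
Since $\mu\leq2$, we have $t^2\equiv0$ and $e_k\equiv1-t$. As $n_0-i-k=n_i$, it follows that
\[
f_i\equiv\gamma_i\frac{1+(n_i-1)t}{n_i}\equiv1-v_i.
\]
Hence $S_i=(1-v_i)-\ell_i(1-v_{i-1})\equiv f_i-\ell_if_{i-1}=0$. Lemma~\ref{lem:real} gives an admissible nearest-neighbor platoon with poles in a fixed finite set of the open left half-plane. Inverting the two bidiagonal factors in (\ref{eq:LU}), we get for $C\geq1$
\begin{align}
T_{0O}&=\sum_{i=O}^Nv_O\cdots v_{i-1}\,f_i,\label{eq:T0}\\
T_{CO}&=S_CG\sum_{i=\max(C,O)}^Nv_O\cdots v_{i-1}\,\ell_{C+1}\cdots\ell_i.\label{eq:TC}
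\end{align}

\emph{2) Norms from the leader.} We always have $|v_j|\leq\varphi$. Let $i\leq H$ lie in group $k$. Then $n_i\geq N/2$ and $k\geq i/24$. By (\ref{eq:f}), (\ref{eq:damp}) and Lemma~\ref{lem:filter}~b), the $i$th term of (\ref{eq:T0}) has modulus at most
\[
4(\varphi^2|w|)^i\left(\frac1N+|t|\right)|Q_k|\leq K\frac{1/N+|t|}{(1+i|t|)^2}.
\]
The sum of the right-hand sides over $1\leq i\leq N$ is at most $2K$.

For $j>H$ we have $n_j=N+1-j$ and $v_j=Fw(n_j-1)/n_j$. Let $O'=\max(O,H+1)$. For $i\geq O'$ the ratios telescope, so $|v_O\cdots v_{i-1}|\leq\varphi^in_i/n_{O'}$. By (\ref{eq:f}) and (\ref{eq:damp}), each of these $n_{O'}$ terms of (\ref{eq:T0}) has modulus at most $(1+2N|t|)|Q_{k_*}|/n_{O'}$. Since $1+2N|t|\leq97(1+k_*|t|)$, their sum is bounded by Lemma~\ref{lem:filter}~b). Thus $\|T_{0O}\|_\infty\leq K$.

\emph{3) Norms from disturbances.} By (\ref{eq:TC}) it suffices to bound the products of the $v_j$, and of the $\ell_j$ with $j\geq2$, over an interval of indices. Such an interval consists of complete groups, vehicles behind $H$, and at most two incomplete groups. By Lemma~\ref{lem:filter}~c), the incomplete groups contain $O(\log(N+1))$ bounded factors and contribute at most $KN^K$.

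The product of the $|v_j|$ over a complete group is at most $\varphi^{2h_k+1}|w|^{h_k}\leq1$, and $|v_j|\leq1$ for $j>H$. In the product of the $\ell_j$ over the complete groups and the vehicles behind $H$, each factor $Fw$ has modulus at most one. The ratios $n_{j-1}/n_j$ telescope to at most $2N$. By (\ref{eq:prefix}), what remains is a product of consecutive $e_k$, which is at most $4N^4$ by Lemma~\ref{lem:filter}~a). Hence $\|T_{CO}\|_\infty\leq KN^K$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Seiler2004}
P.~Seiler, A.~Pant, and K.~Hedrick, ``Disturbance propagation in vehicle strings,'' \emph{IEEE Trans. Autom. Control}, vol.~49, no.~10, pp. 1835--1841, 2004.

\bibitem{Barooah2009}
P.~Barooah, P.~G. Mehta, and J.~P. Hespanha, ``Mistuning-based control design to improve closed-loop stability margin of vehicular platoons,'' \emph{IEEE Trans. Autom. Control}, vol.~54, no.~9, pp. 2100--2113, 2009.

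\bibitem{Hao2012}
H.~Hao and P.~Barooah, ``On achieving size-independent stability margin of vehicular lattice formations with distributed control,'' \emph{IEEE Trans. Autom. Control}, vol.~57, no.~10, pp. 2688--2694, 2012.

\bibitem{Tangerman2012}
F.~Tangerman, J.~Veerman, and B.~Stosic, ``Asymmetric decentralized flocks,'' \emph{IEEE Trans. Autom. Control}, vol.~57, no.~11, pp. 2844--2853, 2012.

\bibitem{Herman2015}
I.~Herman, D.~Martinec, Z.~Hur\'ak, and M.~\v{S}ebek, ``Nonzero bound on Fiedler eigenvalue causes exponential growth of H-infinity norm of vehicular platoon,'' \emph{IEEE Trans. Autom. Control}, vol.~60, no.~8, pp. 2248--2253, 2015.

\bibitem{Herman2014}
I.~Herman, D.~Martinec, Z.~Hur\'ak, and M.~\v{S}ebek, ``Scaling in bidirectional platoons with dynamic controllers and proportional asymmetry,'' arXiv:1410.3943, 2014.

\bibitem{Martinec2016}
D.~Martinec, I.~Herman, and M.~\v{S}ebek, ``On the necessity of symmetric positional coupling for string stability,'' arXiv:1603.06970, 2016.

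\bibitem{Herman2017}
I.~Herman, S.~Knorn, and A.~Ahl\'en, ``Disturbance scaling in bidirectional vehicle platoons with different asymmetry in position and velocity coupling,'' \emph{Automatica}, vol.~82, 2017, arXiv:1604.00868.

\bibitem{Yadlapalli2006}
S.~K. Yadlapalli, S.~Darbha, and K.~R. Rajagopal, ``Information flow and its relation to the stability of the motion of vehicles in a rigid formation,'' \emph{IEEE Trans. Autom. Control}, vol.~51, no.~8, pp. 1315--1319, 2006.

\bibitem{Tegling2023}
E.~Tegling, B.~Bamieh, and H.~Sandberg, ``Scale fragilities in localized consensus dynamics,'' \emph{Automatica}, vol.~153, 2023, arXiv:2203.11708.

\bibitem{Khatir2004}
M.~E. Khatir and E.~J. Davison, ``Decentralized control of a large platoon of vehicles using non-identical controllers,'' in \emph{American Control Conference}, 2004.

\bibitem{Middleton2010}
R.~H. Middleton and J.~H. Braslavsky, ``String instability in classes of linear time invariant formation control with limited communication range,'' \emph{IEEE Trans. Autom. Control}, vol.~55, no.~7, pp. 1519--1530, 2010.

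\bibitem{Farnam2018}
A.~Farnam and A.~Sarlette, ``Towards a comprehensive impossibility result for string stability,'' arXiv:1804.04858, 2018.

\bibitem{Hansson2023}
J.~Hansson and E.~Tegling, ``A closed-loop design for scalable high-order consensus,'' in \emph{IEEE Conference on Decision and Control}, 2023.

\bibitem{Hansson2025}
J.~Hansson and E.~Tegling, ``Compositional design for time-varying and nonlinear coordination,'' arXiv:2504.07226, 2025.

\bibitem{Lebedev1971}
V.~I. Lebedev and S.~A. Finogenov, ``Ordering of the iterative parameters in the cyclical Chebyshev iterative method,'' \emph{USSR Comput. Math. Math. Phys.}, vol.~11, no.~2, pp. 155--170, 1971.

\bibitem{Agarwal2021}
N.~Agarwal, S.~Goel, and C.~Zhang, ``Acceleration via fractal learning rate schedules,'' in \emph{International Conference on Machine Learning}, 2021.

\bibitem{Pates2018}
R.~Pates and K.~Yamamoto, ``Sensitivity function trade-offs for networks with a string topology,'' arXiv:1809.07230, 2018.

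\bibitem{BenOr1992}
M.~Ben-Or and R.~Cleve, ``Computing algebraic formulas using a constant number of registers,'' \emph{SIAM J. Comput.}, vol.~21, no.~1, pp. 54--58, 1992.

\bibitem{Martinec2014}
D.~Martinec, I.~Herman, Z.~Hur\'ak, and M.~\v{S}ebek, ``Wave-absorbing vehicular platoon controller,'' \emph{European Journal of Control}, vol.~20, 2014, arXiv:1311.2095.

\bibitem{Pates2024}
R.~Pates, ``Exploiting heterogeneity in the decentralised control of platoons,'' arXiv:2406.07271, 2024.

\end{thebibliography}

\end{document}
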